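# Is Majority the Most Segregating Rule? One Round on Random Geometric and Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Flip Schelling Process (FSP), agents on a graph start with random binary types and, simultaneously and only once, adopt the majority type of their neighbors. On random geometric graphs, this is known to make significantly more than half of the edges monochrome. We ask whether another rule segregates more. We allow every *neutral* rule: agents carry independent random names, and all of them apply the same type-symmetric function to their own name and type and those of their neighbors.

The answer depends on how much adjacent neighborhoods overlap. The following statements hold up to an additive $o(1)$ as the expected degree tends to infinity. (1) On random geometric graphs of any sufficiently large fixed dimension, majority is optimal. In dimension one, it is optimal to copy the neighbor with the smallest name, and the optimal fraction of monochrome edges is $2\ln(3/2)$. In the plane, this leader rule beats majority and is within $0.004$ of the optimum. (2) On Erdős–Rényi graphs with constant edge probability $p$, majority is optimal for all sufficiently small $p$, the leader rule is optimal for $p\ge 2/3$, and both are optimal for $p=1/2$. For every other $p$, the better of the two is within $0.0025$ of the optimum.

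## 1 Introduction

Schelling [15] observed that mild local preferences can produce strongly segregated cities. Bläsius, Friedrich, Krejca and Molitor [2] isolate a single step of such a process. In their *Flip Schelling Process* (FSP), the types are initially uniform and independent, and every agent switches once to the type that prevails among its neighbors. For expected degree $o(\sqrt n)$, they show that the expected fraction of monochrome edges is at most $1/2+o(1)$ on Erdős–Rényi graphs. On planar random geometric graphs it is at least $1/2+c$, provided the expected degree is at least $2$. The cause is that the common neighborhood of two adjacent agents is often more *decisive* than both exclusive neighborhoods.

Their analysis fixes the rule and varies the graph. We fix the graph and vary the rule: *is majority the most segregating thing the agents can do in one round?* To exclude trivial answers, we require the rule to treat the two types symmetrically. Every agent has a random name that its neighbors can see, and the rule may use names and types arbitrarily. It sees neither positions nor the edges among the neighbors. This class contains the threshold flip rules for every intolerance, majorities in which some agents count more than others, and the *leader rule*, which copies the neighbor with the smallest name.

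Suppose that two adjacent agents of equal large degree share a fraction $\rho$ of their neighbors. Under majority and under the leader rule, their new types have correlations close to
$$M(\rho)=\frac2\pi\arcsin\rho\qquad\text{and}\qquad L(\rho)=\frac{\rho}{2-\rho},$$
respectively. Both formulas are classical. The first is due to Sheppard [16] and underlies SimHash [4]. The second belongs to Broder's MinHash [3] and its one-bit version [11]. The curves cross at $\rho=1/2$. There, the common and the two exclusive neighborhoods have equal size, so each is the most decisive one with probability $1/3$.

We prove matching upper bounds for all neutral rules. The best possible correlation is $L(\rho)$ for $\rho\ge2/3$ and for $\rho=1/2$, cf. Theorem 8. It is $M(\rho)$ for all $\rho$ below an absolute constant $\rho_0>0$, cf. Theorem 14. Both bounds come in a form that can be averaged over the edges of a geometric graph. For growing degree, this determines the optimum in dimension one and in all sufficiently high dimensions, cf. Theorem 5, and on dense Erdős–Rényi graphs in the corresponding ranges of $p$, cf. Theorem 16.

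Closest in spirit is the work of Hutchcroft, Rospuskova and Tamuz [7] on symmetric local coordination. They show that disagreement $\varepsilon$ under any local protocol can be matched by following leaders, with disagreement $O(\sqrt\varepsilon)$. Peretz and Kraizberg [14] reduce the loss to a logarithmic factor and show that a constant factor is impossible in general. Their strategies may be tailored to the graph. Ours may not, and we obtain exact constants. The opposite objective, minimizing monochrome edges in one round, has been studied on cycles [5, 6].

Two earlier optimality theorems concern our two rules. Bavarian et al. [1] prove that MinHash is optimal when two parties must select the same *element* of their sets. Agreeing on a bit is easier, and the bound $L$ fails for bits when $\rho<1/2$. The Majority Is Stablest theorem of Mossel, O'Donnell and Oleszkiewicz [12] gives the bound $M$ for balanced functions of small influence. Its error depends on the smallest atom of the input distribution, so it does not cover names. Indeed, the leader rule has vanishing influences and exceeds $M$ when $\rho>1/2$. Our Theorem 14 has no assumption on influences or atoms. Our short proof of Theorem 8 borrows from Kalai's proof of Arrow's theorem [8], the rotation argument of Kindler and O'Donnell [9], and the treatment of erasures by O'Donnell and Wright [13].

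We conjecture that the best correlation is $\max(M(\rho),L(\rho))$ for every $\rho$. For $\rho\in(\rho_0,1/2)\cup(1/2,2/3)$, we prove this only up to $0.005$, and we determine the planar optimum only up to $0.004$. We do not compute $\rho_0$ or the dimension from which majority is optimal.

## 2 Model and Preliminaries

For a vertex $v$, let $N_v$ be its neighborhood and $\delta_v=|N_v|$. We write $N_{u\cap v}=|N_u\cap N_v|$. The random geometric graph $\mathcal G_d(n,r)$ has $n$ independent uniform points of the $d$-dimensional unit torus as vertices, adjacent if their Euclidean distance is at most $r$. We denote its expected degree by $\overline\delta$. The Erdős–Rényi graph is $\mathcal G(n,p)$.

Every agent $v$ has an independent uniform *label* $x_v\in\Omega=[0,1]\times\{-1,1\}$, consisting of a *name* and a *type*. For a label or a finite multiset of labels, a bar denotes the reversal of all types, and $+$ denotes the union of multisets. A *rule* is a measurable function $F(x;\eta)\in[-1,1]$ of a label and a finite multiset of labels. Agent $v$ computes $F_v=F(x_v;\{x_u:u\in N_v\})$ and adopts type $1$ with probability $(1+F_v)/2$, using a private coin. The rule is *neutral* if $F(\bar x;\bar\eta)=-F(x;\eta)$.

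The FSP is the rule that returns the sign of the sum of the types in $\eta$, where $\operatorname{sgn}0=0$. We write $\mathrm{FSP}$ and $\mathrm{Lead}$ for the expected fraction of monochrome edges under this rule and under the leader rule. We write $\mathrm{Opt}$ for the supremum over all neutral rules, which may depend on $n$ and on the parameters of the model.

Throughout, $X$ is a standard normal variable, $\|\cdot\|$ is an $L^2$ norm, and $\lesssim$ hides an absolute constant.

### 2.1 Technical Lemmas

Let $\lambda$ be a positive multiple of the uniform distribution on $\Omega$. For $\rho\in[0,1]$, let $\zeta,\alpha,\alpha'$ be independent Poisson processes with intensities $\rho\lambda$, $(1-\rho)\lambda$, $(1-\rho)\lambda$. Put $\eta=\zeta+\alpha$ and $\eta'=\zeta+\alpha'$. These model two neighborhoods with common part $\zeta$. Define
$$T_\rho f(\eta)=\mathrm E[f(\eta')\mid\eta]\qquad\text{and}\qquad I(w)=\sum_{x\in\eta}w(x)-\int w\,d\lambda .$$

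**Theorem 1** ([10, Chapters 3, 4, 18 and 20]). *Let $f$ be a square-integrable function of $\eta$, and let $w\colon\Omega\to\mathbb C$ be bounded.*

1. $\mathrm E\prod_{x\in\eta}(1+w(x))=\exp\int w\,d\lambda$.
2. *(Mecke)* $\mathrm E[fI(w)]=\int w(x)\,\mathrm E[f(\eta+x)-f(\eta)]\,\lambda(dx)$.
3. *(Wiener–Itô, Mehler) The space $L^2(\eta)$ is an orthogonal sum of levels $k=0,1,\dots$, and $T_\rho$ acts on level $k$ as multiplication by $\rho^k$. Level $0$ consists of the constants, and $I$ is an isometry from $L^2(\lambda)$ onto level $1$.*

Let $f_k$ be the component of $f$ on level $k$. By Theorem 1, the *stability* $S_f(\rho)=\langle f,T_\rho f\rangle$ satisfies
$$S_f(\rho)=\big\|\mathrm E[f\mid\zeta]\big\|^2=\sum_{k\ge0}\rho^k\|f_k\|^2. \tag{1}$$
A *Poisson rule* is a function $f(\eta)\in[-1,1]$ with $f(\bar\eta)=-f(\eta)$, together with a choice of $\lambda$.

**Corollary 2.** *For a Poisson rule $f$, the function $S_f\colon[0,1]\to[0,1]$ is non-decreasing and convex, $S_f(0)=0$, and $S_f'(\rho)\le1/(1-\rho)$.*

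*Proof.* Use (1), $\mathrm Ef=0$ and $\|f\|\le1$. Convexity gives $(1-\rho)S_f'(\rho)\le S_f(1)-S_f(\rho)\le 1$. ∎

**Lemma 3.** *Let $t\colon\Omega\to\mathbb R$ be bounded, with $t(\bar x)=-t(x)$ and $\int t^2d\lambda=1$. Put $\mu_4=\int t^4d\lambda$. Let $Z_\nu$ be the sum of $t$ over a Poisson process of intensity $\nu\lambda$, where $\nu>0$. For all $z\in\mathbb R$ and $y\ge0$,*
$$\big|\Pr[Z_\nu\le z]-\Pr[\sqrt\nu X\le z]\big|\lesssim\sqrt{\frac{\mu_4}{\nu}}\qquad\text{and}\qquad\Pr[|Z_\nu-z|\le y]\lesssim\frac{y+\sqrt{\mu_4}}{\sqrt\nu}.$$

*Proof.* For every $m$, the variable $Z_\nu$ is a sum of $m$ i.i.d. centered variables with variance $\nu/m$ and fourth moment $\nu\mu_4/m+3\nu^2/m^2$. The Berry–Esseen theorem and the Cauchy–Schwarz inequality bound the first difference by $O(\sqrt{\mu_4/\nu+3/m})$. Let $m\to\infty$. The second bound follows from the first. ∎

**Lemma 4.** *The function $L-M$ is negative on $(0,1/2)$ and positive on $(1/2,1)$. On $[0.39,1]$, it first increases and then decreases.*

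*Proof.* The function vanishes at $0$, $1/2$ and $1$. Its derivative has the sign of $\pi\sqrt{1-\rho^2}-(2-\rho)^2$. This expression is strictly concave, negative at $0$ and $1$, and positive at $0.39$. ∎

## 3 Optimal Rules in Random Geometric Graphs

Let $\rho_d(\tau)$ be the fraction of a $d$-dimensional unit ball that is covered by a second unit ball at distance $\tau$. We write $\rho_d$ for the random variable obtained when $\Pr[\tau\le y]=y^d$ for $y\in[0,1]$. Our main result is the following.

**Theorem 5.** *Fix $d$, and consider $\mathcal G_d(n,r)$ with $r\le1/3$ and $\overline\delta\to\infty$. Then*
$$\mathrm{FSP}=\tfrac12+\tfrac12\mathrm E[M(\rho_d)]+o(1)\qquad\text{and}\qquad\mathrm{Lead}=\tfrac12+\tfrac12\mathrm E[L(\rho_d)]+o(1).$$

1. *If $d=1$, then $\mathrm{Opt}=\mathrm{Lead}+o(1)=2\ln\frac32+o(1)$, whereas $\mathrm{FSP}=\frac43-\frac{\sqrt3}\pi+o(1)$.*
2. *If $d=2$, then $\mathrm{FSP}+0.007\le\mathrm{Lead}\le\mathrm{Opt}\le\mathrm{Lead}+0.004$ for all large $n$.*
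3. *There is an absolute constant $d_0$ such that $\mathrm{Opt}=\mathrm{FSP}+o(1)$ if $d\ge d_0$.*

Numerically, the limits of $\mathrm{FSP}$ and $\mathrm{Lead}$ are about $0.782$ and $0.811$ for $d=1$, and about $0.704$ and $0.715$ for $d=2$.

The proof has four steps. (1) We bound the fraction of monochrome edges by the stability of a Poisson rule. (2) For large overlaps, we bound the stability by comparing three coupled neighborhoods. (3) For small overlaps, we show that a competitive rule is close to a weighted majority, and that any deviation loses more on level $1$ than it gains on the higher levels. (4) We interpolate between these bounds.

### 3.1 Monochrome Edges via Stability

Let $f(\eta)\in[-1,1]$ satisfy $f(\bar\eta)=-f(\eta)$. For independent uniform labels $x_1,\dots,x_m$, put
$$R_m(j)=\big\|\mathrm E[f(\{x_1,\dots,x_m\})\mid x_1,\dots,x_j]\big\|^2 .$$
This is the correlation of $f$ on two $m$-sets with $j$ common labels. By Jensen's inequality, it is non-decreasing in $j$.

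**Lemma 6.** *Let $\varepsilon_m=6m^{-1/3}$. For every $m\ge1$, there is a Poisson rule $f^*$ such that $R_m(j)\le S_{f^*}(j/m+\varepsilon_m)+\varepsilon_m$ whenever $j/m+\varepsilon_m\le1$.*

*Proof.* Let $\lambda$ have total mass $m+m^{2/3}$. Let $f^*(\eta)$ be the average of $f$ over all $m$-subsets of $\eta$, or $0$ if $|\eta|<m$. Put $\rho=j/m+\varepsilon_m$. Choose independent uniform $m$-subsets of $\eta$ and $\eta'$, and let $J$ be the size of their intersection. Then $S_{f^*}(\rho)=\mathrm E[R_m(J);\ |\eta|,|\eta'|\ge m]$.

By Chebyshev's inequality, with probability at least $1-\varepsilon_m$, both $|\eta|$ and $|\eta'|$ lie in $[m,m+2m^{2/3}]$ and $|\zeta|\ge\rho m-m^{2/3}$. In that case $J\ge\rho m-5m^{2/3}\ge j$. Hence $S_{f^*}(\rho)\ge(1-\varepsilon_m)R_m(j)$. ∎

Consider a sequence of random graphs with exchangeable vertices, pairwise independent edges and $\mathrm E|E|\to\infty$. Condition on a fixed pair $\{u,v\}$ being an edge. Let $\rho\in[0,1)$ be a random variable whose law does not depend on $n$. We say that the sequence has *overlap* $\rho$ if, for each $w\in\{u,v\}$, the degree $\delta_w$ is independent of $\rho$, and
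$$\delta_w\to\infty\qquad\text{and}\qquad N_{u\cap v}/\delta_w-\rho\to0\qquad\text{in probability.}$$

**Theorem 7.** *For random graphs with overlap $\rho$, we have $\mathrm{FSP}=\frac12+\frac12\mathrm E[M(\rho)]+o(1)$, $\mathrm{Lead}=\frac12+\frac12\mathrm E[L(\rho)]+o(1)$, and*
$$\mathrm{Opt}\le\tfrac12+\tfrac12\sup_f\mathrm E[S_f(\rho)]+o(1),$$
*where the supremum is over all Poisson rules.*

*Proof.* By pairwise independence, $|E|/\mathrm E|E|\to1$ in $L^1$. So, uniformly over all rules, the expected fraction of monochrome edges is $\frac12+\frac12\mathrm E[F_uF_v\mid\{u,v\}\in E]+o(1)$. Fix the graph, and write $m=\delta_u$, $m'=\delta_v$ and $j=N_{u\cap v}$.

For the FSP, the two sums of types have correlation $j/\sqrt{mm'}$. The central limit theorem and Sheppard's formula give the first claim. Under the leader rule, $u$ and $v$ have the same leader with probability $j/(m+m'-j)$, and their new types are independent otherwise. This gives the second claim.

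Now let $F$ be any neutral rule, and let $C$ denote the labels of the common neighbors. Given $C$, $x_u$ and $x_v$, the values $F_u$ and $F_v$ are independent. The $m-j$ variables
$$\mathrm E[F_u\mid C,x_u,x_w]-\mathrm E[F_u\mid C,x_u],\qquad w\in N_u\setminus N_v,$$
are projections of $F_u$ onto mutually orthogonal spaces, and they have equal norms. Thus the one with $w=v$ has norm at most $(m-j)^{-1/2}$. The same holds with $u$ and $v$ exchanged. Up to an error of $(m-j)^{-1/2}+(m'-j)^{-1/2}$, which tends to $0$ in probability, $\mathrm E[F_uF_v]$ therefore equals
$$\mathrm E\big[\mathrm E[F_u\mid C,x_u]\,\mathrm E[F_v\mid C,x_v]\big]=\mathrm E\big[\mathrm E[F_u\mid C]\,\mathrm E[F_v\mid C]\big]\le\frac{R_m(j)+R_{m'}(j)}2 .$$
Here $R$ refers to $f(\eta)=\mathrm E_xF(x;\eta)$.

By Lemma 6 and the derivative bound in Corollary 2, $R_m(j)$ is at most $S_{f^*}(\rho)$ plus a bounded error that tends to $0$ in probability, uniformly in $F$. The rule $f^*$ depends on the graph only through $m$, which is independent of $\rho$. Taking expectations, and treating $m'$ likewise, concludes the proof. ∎

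### 3.2 Large Overlaps Favor the Leader

We evaluate a rule on three neighborhoods. The first two and the last two form ordinary pairs with overlap $\rho$. The first and the last also share a fraction $\rho$ of their names, but some of the shared types are reversed.

**Theorem 8.** *Every Poisson rule $f$ satisfies $S_f(\rho)\le L(\rho)$ for $\rho=1/2$ and for all $\rho\in[2/3,1]$. Moreover,*
$$\int_{1/2}^1S_f(\rho)\,d\rho\le\int_{1/2}^1L(\rho)\,d\rho .$$

*Proof.* For fixed names, $f$ is a multilinear polynomial in the types. Let $f^{(j)}$ be its homogeneous part of degree $j$, which vanishes for even $j$ by neutrality. Put $S_j=S_{f^{(j)}}$. By (1), each $S_j$ is non-negative and non-decreasing. The part of degree $j$ of $\mathrm E[f\mid\zeta]$ is $\mathrm E[f^{(j)}\mid\zeta]$, so $S_f=\sum_jS_j$.

Let $\rho\ge1/2$. Take independent Poisson processes $\alpha_1,\alpha_2,\alpha_3$ of intensity $(1-\rho)\lambda$ and $\beta$ of intensity $(2\rho-1)\lambda$, and put
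$$\eta_1=\beta+\alpha_2+\alpha_3,\qquad\eta_2=\beta+\alpha_1+\alpha_3,\qquad\eta_3=\beta+\alpha_1+\bar\alpha_2 .$$
Both $(\eta_1,\eta_2)$ and $(\eta_2,\eta_3)$ are distributed as $(\eta,\eta')$. The processes $\eta_1$ and $\eta_3$ share the names of $\beta+\alpha_2$, which has intensity $\rho\lambda$, and their remaining parts are independent. Each shared type is reversed independently with probability $(1-\rho)/\rho$. This multiplies a monomial of degree $j$ by $s^j$ in expectation, where $s=3-2/\rho\in[-1,1]$. Hence
$$\mathrm E[f(\eta_1)f(\eta_3)]=\sum_js^jS_j(\rho).$$

For $y_1,y_2,y_3\in[-1,1]$, we have $y_1y_2+y_2y_3-y_1y_3\le1$, as one checks on the corners of the cube. With $y_i=f(\eta_i)$, we get $2S_f(\rho)-\sum_js^jS_j(\rho)\le1$. Since $2-s=1/L(\rho)$, this reads
$$S_f(\rho)\le L(\rho)-L(\rho)\sum_{j\text{ odd}}(s-s^j)\,S_j(\rho). \tag{2}$$
If $\rho\ge2/3$, then $s\in[0,1]$ and all summands are non-negative. If $\rho=1/2$, then $s=-1$ and all summands vanish.

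For the integral, substitute $\rho=2/(3-s)$. The function $s-s^j$ is odd and is non-negative on $[0,1]$. Its weight $L(\rho)S_j(\rho)\,d\rho/ds$ is non-decreasing in $s$. Pairing $s$ with $-s$ shows that each subtracted term in (2) has a non-negative integral. ∎

### 3.3 Small Overlaps Favor the Majority

Fix a Poisson rule $f$, and put $a=\|f_1\|$ and $b=\sqrt{2/\pi}$. Suppose that $a>0$. By Mecke's formula and $\mathrm Ef=0$, we have $f_1=aZ$, where
$$Z=\sum_{x\in\eta}t(x)\qquad\text{and}\qquad t(x)=\frac{\mathrm Ef(\eta+x)}a .$$
Here $t(\bar x)=-t(x)$, $\int t^2d\lambda=1$ and $|t|\le1/a$. Thus $\operatorname{sgn}Z$ is a weighted majority. We write $Y=f-\operatorname{sgn}Z$ for the deviation of $f$ from it, and note that $YZ\le0$.

We have $\mathrm Ee^{i\theta Z}=e^{-\psi(\theta)}$ with $\psi(\theta)=\int(1-\cos\theta t)\,d\lambda\le\theta^2/2$. Therefore
$$k(\theta)=\frac2\pi\cdot\frac{e^{-\psi(\theta)}-e^{-\theta^2/2}}{\theta^2}$$
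is non-negative. Put $\kappa=\int_0^\infty k(\theta)\,d\theta$.

**Lemma 9.** *If $a>0$, then $b-a=\kappa+\mathrm E|YZ|$. In particular, $\|f_1\|^2\le2/\pi$ for every Poisson rule.*

*Proof.* The identity $|z|=\frac2\pi\int_0^\infty(1-\cos\theta z)\theta^{-2}d\theta$ gives $\mathrm E|X|-\mathrm E|Z|=\kappa$. Moreover, $\mathrm E|X|=b$ and $a=\mathrm E[fZ]=\mathrm E|Z|-\mathrm E|YZ|$. ∎

So majority is optimal to first order in $\rho$. For exact optimality, every gain on the higher levels has to be bounded linearly in the loss. In Lemmas 10 to 13, we assume that $a\ge1/2$, so that $|t|\le2$, and we let $0<\rho<1$. We measure the loss by
$$\Delta=\kappa+\mathrm E\big[|Y|\min(|Z|,1)\big]\le b-a<1 .$$

**Lemma 10.** *The following bounds hold.*

1. $\mu_4\lesssim\kappa\lesssim\int_1^\infty k(\theta)\,d\theta$. *In particular, $\Delta>0$ and $\int|t|^3d\lambda\le\sqrt{\mu_4}\lesssim\sqrt\Delta$.*
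2. *If $h$ is a complex function of $\eta$ with $|h|\le|Y|$, then $S_h(\rho)\lesssim\Delta/\sqrt{1-\rho}$.*
3. $(b-a)^2\lesssim\Delta^{3/2}$.

*Proof.* For $|y|\le4$, the quantity $\cos y-1+y^2/2$ is within constant factors of $y^4$. Hence $k(\theta)$ is within constant factors of $\theta^2\mu_4$ on $(0,2]$. So $\int_0^1k\lesssim\mu_4\lesssim\int_1^2k$, which proves item 1.

For item 2, let $Y'$ and $Z'$ be the values on $\eta'$. By symmetry and $|Y|\le2$,
$$S_h(\rho)\le\mathrm E|YY'|\le4\,\mathrm E\big[|Y|;\ |Z'|\le|Z|\big].$$
Condition on $\zeta$ and $\alpha$, and apply Lemma 3 to $\alpha'$. The event $|Z'|\le|Z|$ has conditional probability $\lesssim(\min(|Z|,1)+\sqrt\Delta)/\sqrt{1-\rho}$. It remains to note that
$$\mathrm E|Y|\le2\Pr[|Z|\le\sqrt\Delta]+\Delta/\sqrt\Delta\lesssim\sqrt\Delta .$$

For item 3, we have $\mathrm EZ^4=3+\mu_4\le7$. Thus $\mathrm E|YZ|\le K\Delta+14K^{-3}$ for every $K\ge1$. Take $K=\Delta^{-1/4}$ and apply Lemma 9. ∎

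Next, we construct a function $g$ whose stability is exactly $M(\rho)$. It need not be bounded, so it serves only as a reference point. Let
$$Q_\theta=e^{-\theta^2/2}\prod_{x\in\eta}(1+i\theta t(x)).$$
By Theorem 1,
$$\langle Q_\theta,Q_{\theta'}\rangle=e^{-(\theta-\theta')^2/2}\qquad\text{and}\qquad T_\rho Q_\theta=e^{-(1-\rho^2)\theta^2/2}Q_{\rho\theta}.$$
The functions $e^{i\theta X}$ satisfy the same identities for the Ornstein–Uhlenbeck operator $\varphi\mapsto\mathrm E\varphi(\rho\,\cdot+\sqrt{1-\rho^2}X)$, and they span a dense subspace of $L^2(X)$. Hence $e^{i\theta X}\mapsto Q_\theta$ extends to an isometry $U\colon L^2(X)\to L^2(\eta)$ that intertwines the two operators. This is the usual identification of Gaussian and Poisson chaos. It commutes with complex conjugation and maps the Hermite polynomial of each degree into the corresponding level. Differentiating at $\theta=0$ gives $UX=Z$.

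We set $g=U\operatorname{sgn}$. Then $g$ is real, and
$$g_0=0,\qquad g_1=bZ,\qquad S_g(\rho)=M(\rho). \tag{3}$$

For the common part $\zeta$, we define analogously $Z^\zeta=\sum_{x\in\zeta}t(x)$ and $Q^\zeta_\theta=e^{-\rho\theta^2/2}\prod_{x\in\zeta}(1+i\theta t(x))$.

**Lemma 11.** *For $\theta\ge0$,*
$$\big\|Q^\zeta_\theta-e^{i\theta Z^\zeta}\big\|\lesssim\theta^2\sqrt\Delta\qquad\text{and}\qquad\big|\operatorname{Im}\mathrm E[f\cdot(Q_\theta-e^{i\theta Z})]\big|\lesssim(\theta^2+\theta^4)\Delta .$$

*Proof.* Let $w=(1+i\theta t)e^{-i\theta t}-1=\int_0^{\theta t}ye^{-iy}dy$. Then
$$|w|\le\theta^2t^2/2,\qquad|w-\theta^2t^2/2|\le|\theta t|^3/3,\qquad2\operatorname{Re}w+|w|^2=\theta^2t^2,$$
and $\int\operatorname{Im}w\,d\lambda=0$. Put $q=\|w\|^2\lesssim\theta^4\Delta$.

We have $Q_\theta=e^{i\theta Z}V$ with $V=e^{-\theta^2/2}\prod_{x\in\eta}(1+w(x))$. Theorem 1 gives $\|V\|=1$, $\mathrm EV=e^{-q/2}$ and $\langle V,I(w)\rangle=qe^{-q/2}$. Using $e^{-q/2}\ge1-q/2$, we obtain
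$$\|V-1\|^2\le q\qquad\text{and}\qquad\|V-1-I(w)\|^2=2+q-2(1+q)e^{-q/2}\le q^2 .$$
The first of these computations, with $\rho\lambda$ in place of $\lambda$, proves the first claim. The second shows that
$$\mathrm E[f\cdot(Q_\theta-e^{i\theta Z})]=\mathrm E[Ye^{i\theta Z}I(w)]+\mathrm E[\varphi(Z)I(w)]+O(\theta^4\Delta),$$
where $\varphi(z)=\operatorname{sgn}(z)e^{i\theta z}$.

For $h=Ye^{i\theta Z}$, Lemma 10 gives $\|h_1\|^2\le2S_h(1/2)\lesssim\Delta$. So the first term is at most $\|h_1\|\|w\|\lesssim\theta^2\Delta$ in absolute value.

By Mecke's formula, the second term equals $\int w\,D(t)\,d\lambda$, where $D(y)=\mathrm E[\varphi(Z+y)-\varphi(Z)]$. Lemma 3 yields
$$|D(y)|\le\theta|y|+2\Pr[|Z|\le|y|]\lesssim(1+\theta)|y|+\sqrt\Delta .$$
Replacing $w$ by $\theta^2t^2/2$ therefore costs $O(\theta^3(1+\theta)\Delta)$.

It remains to bound $\theta^2\int t^2\operatorname{Im}D(t)\,d\lambda$. Write $\operatorname{Im}\varphi(z)=\theta|z|+\chi(z)$. The function $\chi$ is even and twice continuously differentiable, with $|\chi''|\le\theta^2$. Since $Z$ is symmetric, $\mathrm E\chi'(Z)=0$ and $\mathrm E|Z+y|-\mathrm E|Z|=\mathrm E(|y|-|Z|)_+$. Using Lemma 3 again,
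$$|\operatorname{Im}D(y)|\lesssim\theta^2y^2+\theta|y|\,(|y|+\sqrt\Delta).$$
By item 1 of Lemma 10, the remaining term is also $O(\theta^3(1+\theta)\Delta)$. ∎

To pass from exponentials to the sign function, we use, for $\sigma>0$,
$$\Gamma_\sigma(z)=\mathrm E\operatorname{sgn}(z+\sigma X)=\frac2\pi\int_0^\infty e^{-\sigma^2\theta^2/2}\,\frac{\sin\theta z}{\theta}\,d\theta . \tag{4}$$
The integral converges absolutely in Gaussian $L^2$, so isometries may be applied under it.

**Lemma 12.** *There are absolute constants $c_1,C_1>0$ such that*
$$\langle f,T_\rho g\rangle\le M(\rho)-c_1\rho\Delta+C_1\frac{\rho^2}{(1-\rho)^2}\Delta .$$

*Proof.* Let $\sigma=\sqrt{1-\rho^2}/\rho$. Then $T_\rho g=U\Gamma_\sigma$ and $M(\rho)=\mathrm E|\Gamma_\sigma(X)|$. By (4) and Lemma 11,
$$\big|\langle f,T_\rho g\rangle-\mathrm E[f\,\Gamma_\sigma(Z)]\big|\lesssim(\sigma^{-2}+\sigma^{-4})\Delta\lesssim\frac{\rho^2}{(1-\rho)^2}\Delta .$$

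Let $W\ge0$ satisfy $\Pr[W>y]=e^{-y^2/2}$. Comparing derivatives shows that $|\Gamma_\sigma(z)|=\frac b\sigma\mathrm E\min(|z|,\sigma W)$. Moreover, for $y\ge0$,
$$\min(|z|,y)=|z|+y-\frac{|z-y|+|z+y|}2=\frac2\pi\int_0^\infty\frac{(1-\cos\theta z)(1-\cos\theta y)}{\theta^2}\,d\theta .$$
Together with $f\,\Gamma_\sigma(Z)=|\Gamma_\sigma(Z)|-|Y\Gamma_\sigma(Z)|$, this gives
$$M(\rho)-\mathrm E[f\,\Gamma_\sigma(Z)]=\frac b\sigma\int_0^\infty k(\theta)\,\mathrm E[1-\cos(\theta\sigma W)]\,d\theta+\mathrm E|Y\Gamma_\sigma(Z)| . \tag{5}$$
Both terms are non-negative. For $\rho>1/2$, this proves the claim after increasing $C_1$.

Let $\rho\le1/2$, so that $1\le\sigma\le1/\rho$. As $W$ has a density, $\inf_{y\ge1}\mathrm E[1-\cos yW]>0$. By Lemma 10, the first term in (5) is $\gtrsim\rho\kappa$. Further, $|\Gamma_\sigma(z)|\ge\frac b\sigma\Pr[W\ge1]\min(|z|,1)$. So the right side of (5) is $\gtrsim\rho\Delta$. ∎

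**Lemma 13.** *We have $S_{f-g}(\rho)\lesssim\rho\,\Delta^{3/2}+\dfrac{\rho^2}{(1-\rho)^2}\Delta$.*

*Proof.* Let $\sigma=\sqrt{1-\rho}$. Let $U^\zeta$ be the isometry, defined on $L^2$ of the centered normal law with variance $\rho$, that sends $e^{i\theta z}$ to $Q^\zeta_\theta$. Since $\mathrm E[Q_\theta\mid\zeta]=e^{-\sigma^2\theta^2/2}Q_\theta^\zeta$, the identity
$$\mathrm E[U\varphi\mid\zeta]=U^\zeta\big(\mathrm E\varphi(\cdot+\sigma X)\big)$$
holds for exponentials $\varphi$. By continuity, it holds on all of $L^2(X)$. In particular, $\mathrm E[g\mid\zeta]=U^\zeta\Gamma_\sigma$. By (4) and Lemma 11,
$$\big\|\mathrm E[g\mid\zeta]-\Gamma_\sigma(Z^\zeta)\big\|\lesssim\sqrt\Delta/\sigma^2 .$$
Lemma 3, applied to $\alpha$, gives $|\mathrm E[\operatorname{sgn}Z\mid\zeta]-\Gamma_\sigma(Z^\zeta)|\lesssim\sqrt\Delta/\sigma$. Lemma 10 gives $\|\mathrm E[Y\mid\zeta]\|^2\lesssim\Delta/\sigma$. By (1) and the triangle inequality,
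$$S_{f-g}(\rho)\lesssim\Delta/(1-\rho)^2 .$$
This proves the claim for $\rho\ge1/2$. For $\rho<1/2$, equations (1) and (3) give $S_{f-g}(\rho)\le\rho(b-a)^2+4\rho^2S_{f-g}(1/2)$. We conclude with item 3 of Lemma 10. ∎

**Theorem 14.** *There are absolute constants $c,C>0$ with the following property. For every Poisson rule $f$, there is a number $\Delta_f\ge0$ such that, for all $\rho\in[0,1)$,*
$$S_f(\rho)\le M(\rho)-\left(c\rho-C\frac{\rho^2}{(1-\rho)^2}\right)\Delta_f .$$
*In particular, there is an absolute constant $\rho_0>0$ such that $S_f(\rho)\le M(\rho)$ for all $\rho\le\rho_0$.*

*Proof.* The case $\rho=0$ is trivial. Let $\varepsilon\in(0,1/4)$ be a small absolute constant. If $a\ge b-\varepsilon$, then $a\ge1/2$ and $\Delta\le\varepsilon$. By (3),
$$S_f(\rho)=2\langle f,T_\rho g\rangle-M(\rho)+S_{f-g}(\rho).$$
Insert Lemmas 12 and 13. For small enough $\varepsilon$, the term $O(\rho\Delta^{3/2})$ is at most $c_1\rho\Delta$. The claim follows with $\Delta_f=\Delta$.

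If $a<b-\varepsilon$, then $S_f(\rho)\le a^2\rho+\rho^2$ by (1), whereas $M(\rho)\ge b^2\rho$. The claim follows with $\Delta_f=1$, provided $c\le b\varepsilon$ and $C\ge1$. ∎

### 3.4 Intermediate Overlaps Leave Little Room

**Lemma 15.** *Let $f$ be a Poisson rule. For $\rho\le1/2$,*
$$S_f(\rho)\le B(\rho):=\frac2\pi\rho+\Big(\frac43-\frac4\pi\Big)\rho^2 .$$
*For all $\rho\in[0,1]$, we have $S_f(\rho)\le\max(M(\rho),L(\rho))+0.005$.*

*Proof.* For $\rho\le1/2$, equation (1) gives
$$S_f(\rho)\le a^2\rho+4\rho^2\big(S_f(1/2)-a^2/2\big)=a^2(\rho-2\rho^2)+4\rho^2S_f(1/2).$$
Now use $a^2\le2/\pi$ from Lemma 9 and $S_f(1/2)\le1/3$ from Theorem 8. Since $\arcsin\rho\ge\rho+\rho^3/6$, we also get $B(\rho)-M(\rho)\le0.0601\rho^2-0.106\rho^3\le0.003$.

On $[1/2,2/3]$, convexity and Theorem 8 give $S_f(\rho)\le\rho-1/6$. This exceeds $L(\rho)$ by at most $17/6-2\sqrt2<0.005$, with the maximum at $\rho=2-\sqrt2$. Theorem 8 covers $[2/3,1]$. ∎

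### 3.5 Proof of Theorem 5

**Geometric graphs have overlap $\rho_d$.** On the torus, the edges are pairwise independent. Given an edge $\{u,v\}$, the variable $\tau=\mathrm{dist}(u,v)/r$ satisfies $\Pr[\tau\le y]=y^d$. As $r\le1/3$, the balls around $u$ and $v$ intersect as they do in $\mathbb R^d$. Let $\omega$ be their volume. Given $\tau$, we have $\delta_u-1\sim\mathrm{Bin}(n-2,\omega)$, likewise for $v$, and $N_{u\cap v}\sim\mathrm{Bin}(n-2,\omega\rho_d(\tau))$. Since $\overline\delta\to\infty$, the graphs have overlap $\rho_d$. Theorem 7 gives the formulas for $\mathrm{FSP}$ and $\mathrm{Lead}$. It remains to bound $\mathrm E[S_f(\rho_d)]$ for Poisson rules $f$.

**In dimension one, the leader is optimal.** The variable $\rho_1=1-\tau/2$ is uniform on $[1/2,1]$. Theorem 8 gives $\mathrm E[S_f(\rho_1)]\le\mathrm E[L(\rho_1)]$. The two limits are
$$2\int_{1/2}^1\frac{d\rho}{2-\rho}=2\ln\frac32\qquad\text{and}\qquad\frac12+\frac2\pi\int_{1/2}^1\arcsin\rho\,d\rho=\frac43-\frac{\sqrt3}\pi .$$

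**In the plane, the leader beats the majority.** Here $\rho_2(\tau)=\frac2\pi\big(\arccos\frac\tau2-\frac\tau2\sqrt{1-\tau^2/4}\big)$, cf. [2]. The following values are rounded down.

| $\tau$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\rho_2(\tau)$ | .936 | .872 | .809 | .747 | .685 | .623 | .563 | .504 | .447 | .391 |
| $L-M$ | .108 | .098 | .079 | .059 | .040 | .024 | .011 | .000 | −.008 | −.013 |

At $\tau=0$, the difference $L-M$ is $0$. The interval $[(i-1)/10,i/10]$ has probability $(2i-1)/100$. By Lemma 4, the minimum of $L-M$ on it is attained at an endpoint. Summing gives $\mathrm E[L(\rho_2)-M(\rho_2)]\ge0.0148$. Hence $\mathrm{Lead}\ge\mathrm{FSP}+0.007$ for large $n$.

For the upper bound, note that $B-L$ is decreasing on $[0.39,0.5]$ and less than $0.016$ at $0.39$. By Theorem 8 and Lemma 15, the difference $S_f-L$ at $\rho_2(\tau)$ is at most $0$ for $\tau\le0.5$, at most $0.005$ for $\tau\le0.8$, and at most $0.016$ otherwise. Its expectation is at most $0.39\cdot0.005+0.36\cdot0.016<0.008$. Hence $\mathrm{Opt}\le\mathrm{Lead}+0.004$ for large $n$.

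**In high dimensions, the majority is optimal.** For $\tau\le1$, the intersection of the two unit balls contains a ball of radius $1/2$ and lies in a ball of radius $\sqrt{1-\tau^2/4}$. So
$$2^{-d}\le\rho_d(\tau)\le(1-\tau^2/4)^{d/2}.$$
Let $d\ge5$. Then $1-\rho_d(\tau)\ge\tau^2/4$. Splitting at $\tau=1/4$ yields
$$\mathrm E\frac{\rho_d^2}{(1-\rho_d)^2}\le16\,\mathrm E\big[\tau^{-4};\ \tau\le\tfrac14\big]+64^2\Big(\frac{63}{64}\Big)^{d/2}\mathrm E\rho_d .$$
The first summand is $O(4^{-d})$, and $\mathrm E\rho_d\ge2^{-d}$. So for all $d$ above an absolute constant $d_0$, the right side is at most $(c/C)\,\mathrm E\rho_d$, with $c$ and $C$ from Theorem 14. Since $\Delta_f$ does not depend on $\rho$, averaging Theorem 14 gives $\mathrm E[S_f(\rho_d)]\le\mathrm E[M(\rho_d)]$. This completes the proof of Theorem 5. ∎

## 4 Erdős–Rényi Graphs

In a dense Erdős–Rényi graph, almost all edges have nearly the same overlap. The change of the optimal rule is therefore visible directly in the edge probability.

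**Theorem 16.** *Fix $p\in(0,1)$ and consider $\mathcal G(n,p)$. Then*
$$\mathrm{FSP}=\frac12+\frac{\arcsin p}\pi+o(1)\qquad\text{and}\qquad\mathrm{Lead}=\frac1{2-p}+o(1).$$
*With $\rho_0>0$ from Theorem 14,*
$$\mathrm{Opt}=o(1)+\begin{cases}\frac12+\frac1\pi\arcsin p&\text{if }p\le\rho_0,\\[2pt] \frac23&\text{if }p=\frac12,\\[2pt] \frac1{2-p}&\text{if }p\ge\frac23.\end{cases}$$
*For every $p$, we have $\mathrm{Opt}\le\max(\mathrm{FSP},\mathrm{Lead})+0.0025+o(1)$. For every $p>1/2$, the FSP is not asymptotically optimal.*

*Proof.* Given an edge $\{u,v\}$, we have $\delta_u-1\sim\mathrm{Bin}(n-2,p)$, likewise for $v$, and $N_{u\cap v}\sim\mathrm{Bin}(n-2,p^2)$. So the graphs have constant overlap $p$, and Theorem 7 applies. The three upper bounds follow from Theorems 14 and 8. They are attained by the FSP, by both rules, and by the leader rule, respectively. The last two claims follow from Lemmas 15 and 4. ∎
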